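# Sharp Regret Bounds for Syndicated Bandits with Arbitrary Tuning Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandit algorithms have hyper-parameters that must be chosen while the algorithm runs. The Syndicated Bandits framework of Ding et al. assigns one EXP3 learner to each hyper-parameter. Its known regret bound is $\tilde O(T^{2/3})$, which improves to $\tilde O(\sqrt T)$ for UCB algorithms if *every* candidate exploration parameter exceeds the theoretical confidence radius. We show that the regret is governed by the *largest* candidate $\bar\alpha$. For LinUCB with noise level $\sigma$, fixed dimension and a fixed number of candidates, the same algorithm with a suitable warm-up length has regret
$$\sqrt T+T^{2/3}\exp\!\big(-\bar\alpha^2/(3\sigma^2)\big)$$
up to logarithmic factors. We prove a matching lower bound for every method that tunes LinUCB on a shared history. In particular, one candidate of size $\sigma\sqrt{(\log T)/2}$ gives $\sqrt T$ regret, and the constant $1/2$ is optimal. The upper bound extends to generalized linear models and does not depend on the number of other hyper-parameters. For Thompson sampling, one candidate of size independent of $T$ gives $\tilde O(\sqrt T)$ regret. For curved arm sets we improve $\tilde O(T^{4/7})$ to $\tilde O(\sqrt T)$.

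## 1 Introduction

In a stochastic contextual bandit, a player repeatedly sees a set of feature vectors, picks one, and receives a noisy reward for that choice alone. The standard algorithms use upper confidence bounds (UCB) [1, 17] or Thompson sampling (TS) [3, 5]. Both have an exploration parameter $\alpha$. Theory prescribes a value of order $\sigma\sqrt{d\log T}+S\sqrt\lambda$, where $d$ is the dimension, $T$ the horizon, $S$ a bound on the model parameter and $\lambda$ the regularization parameter. Smaller values often perform better, and the best one depends on the instance.

Ding, Kang, Liu, Lee, Hsieh and Sharpnack [10] proposed to choose $\alpha$, together with $L-1$ further hyper-parameters, by running one EXP3 learner [6] on each tuning set $J_1,\dots,J_L$. Their main bound is $\tilde O(T^{2/3}+\sum_l\sqrt{|J_l|T})$. They obtain $\tilde O(\sqrt T)$ only for UCB, and only if all candidates in $J_1$ are at least the theoretical value. This condition excludes the small values that motivate tuning.

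In this work we give a sharp analysis of the same algorithm, changing only its warm-up length. Let $n=|J_1|$ and $\bar\alpha=\max J_1$. Table 1 compares the results.

| | Ding et al. [10] | This work |
|---|---|---|
| LinUCB, any tuning set | $T^{2/3}$ | $\sqrt T+T^{2/3}e^{-\bar\alpha^2/(3\sigma^2)}$, with a matching lower bound |
| LinUCB attains $\sqrt T$ if | all candidates are at least the theoretical value | one candidate is at least $\sigma\sqrt{(\log T)/2}$ |
| LinTS attains $\sqrt T$ if | (conjectured) the same condition holds | one candidate is at least $C\sigma\sqrt{d\log(en)}$ |
| Curved arm sets | $T^{4/7}$ | $\sqrt T$ |
| Cost of the other tuning sets | $\sum_{l\ge2}\sqrt{\lvert J_l\rvert T}$ | no dependence on their number or sizes |

*Table 1: Linear rewards with fixed $d$ and $n$, and $\bar\alpha$ at most polylogarithmic in $T$. Logarithmic factors are omitted from the regret bounds.*

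Thus for $\bar\alpha=\sigma\sqrt{c\log T}$ the optimal regret exponent is $\max\{1/2,(2-c)/3\}$, and Syndicated Bandits attains it. If the tuning set does not grow with $T$, no tuning method improves the exponent $2/3$ for LinUCB. For LinTS, a fixed tuning set can already give $1/2$.

The upper bound has three ingredients. First, EXP3 cannot discard $\bar\alpha$ during the first $T/\operatorname{polylog}T$ rounds after the warm-up. Second, the data collected in those rounds make every candidate safe for the rest of the horizon. Third, $\bar\alpha$ may be far below the usual confidence radius, so a sharper concentration bound is needed. We obtain it by showing that the design matrix stays comparable to a deterministic matrix.

## 2 Related work

Bouneffouf and Claeys [9] tune the exploration parameter with a stochastic bandit, without a regret guarantee. The closest work to ours is [10], whose model and algorithm we use. Kang et al. [12] extend it to continuous tuning sets under Lipschitz and piecewise stationarity assumptions. Their top layer has regret of order $T^{(p+2)/(p+3)}$ in dimension $p$.

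General model selection methods [4, 19] need a base learner with its own guarantee. They pay polynomially in the number of base learners, which here is $\prod_l|J_l|$. Kassraie et al. [13] let the base learners share data and obtain logarithmic dependence on their number, at rate $T^{3/4}$. Luo and Bayati [18] repair under-exploring algorithms by switching to optimistic actions computed with a valid confidence radius.

Under-exploration has also been studied without tuning. For finitely many independent arms, Salomon et al. [21] find the polynomial regret of UCB with a small exploration constant. Banihashem et al. [7] show that learning fails with probability exponential in the squared width, and that a small fraction of optimistic agents suffices for exploration. Our lower bound uses the same mechanism, an underestimated best arm, but must also handle adaptive forced exploration. For linear bandits on smooth, strongly convex arm sets, small widths suffice for TS [2] and LinUCB [8]. On general arm sets, small widths can fail [8, 11].

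Several ideas in our proofs are borrowed. Comparing an adaptive design with a deterministic matrix goes back to Lai and Wei [15]. Some such structure is needed, since the bound of [1] is essentially tight for arbitrary adaptive designs [16]. Our comparison matrix comes from the log-determinant argument of Kiefer and Wolfowitz [14]. Inequality (P1) below is standard [10, 18]. The argument for curved sets is that of Rusmevichientong and Tsitsiklis [20].

**Notations:** We write $\|x\|$ for the Euclidean norm, $\|x\|_M=\sqrt{x^\top Mx}$, and $\preceq$ for the positive semidefinite order. The letter $C$ denotes absolute constants that may change from line to line.

## 3 Preliminaries

The arm sets $\mathcal A_t$ are nonempty compact subsets of the unit ball of $\mathbb R^d$, drawn IID and independently of the past. Pulling $X_t\in\mathcal A_t$ gives
$$Y_t=\mu(X_t^\top\theta^*)+\epsilon_t,\qquad \|\theta^*\|\le S.$$
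All rewards and mean rewards lie in $[0,1]$. Given everything that precedes it, $\epsilon_t$ is centered and $\sigma$-sub-Gaussian. A randomly chosen arm has second moment matrix $\Sigma_0\succeq\sigma_0I$, where $\sigma_0>0$.

The link $\mu$ is continuous and nondecreasing. It satisfies $\kappa\le\mu'\le k_\mu$ on $[-S-1,S+1]$, with $0<\kappa\le1$. In the linear model $\mu(x)=x$ and $\kappa=1$. With $x_t^*$ an optimal arm of $\mathcal A_t$, the regret is
$$R(T)=\sum_{t=1}^T\big[\mu(x_t^{*\top}\theta^*)-\mu(X_t^\top\theta^*)\big].$$

Let
$$G_t=\sum_{s<t}X_sX_s^\top,\qquad V_t(\lambda)=G_t+\lambda I,\qquad Z_t=\sum_{s<t}\epsilon_sX_s .$$
The regularized estimator is the unique solution of
$$\sum_{s<t}\big(\mu(X_s^\top\theta)-Y_s\big)X_s+\lambda\theta=0.\tag{1}$$
The base algorithm computes from the past data a vector $\hat\theta_t$ within $T^{-1/4}$ of this solution in the $V_t(\lambda)$-norm. It then uses one of the rules
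$$X_t\in\operatorname*{argmax}_{x\in\mathcal A_t}\;x^\top\hat\theta_t+\alpha\|x\|_{V_t(\lambda)^{-1}},\tag{UCB}$$
$$X_t\in\operatorname*{argmax}_{x\in\mathcal A_t}\;x^\top\big(\hat\theta_t+\alpha V_t(\lambda)^{-1/2}\zeta_t\big),\qquad\zeta_t\sim N(0,I).\tag{TS}$$
These cover LinUCB, LinTS and their regularized generalized linear versions. All selections are assumed measurable.

The first hyper-parameter is $\alpha\in J_1\subset[0,\infty)$. The others may determine, in any way, the value $\lambda\in[\underline\lambda,\bar\lambda]\subset(0,\infty)$, the solver for (1) and the tie-breaking rule. This includes the three types of hyper-parameters considered in the proof of [10, Theorem 2].

Put $n=|J_1|$, $\bar\alpha=\max J_1$, and
$$a=\frac{\kappa\bar\alpha}{\sigma},\qquad a_0=\frac{(\bar\alpha-S\sqrt{\bar\lambda})_+}{\sigma}.$$
We collect the quantities that enter polynomially into
$$\Lambda=10+d+\log(nT)+\bar\alpha+S+\sigma+k_\mu+\bar\lambda+\sigma^{-1}+\sigma_0^{-1}+\kappa^{-1}+\underline\lambda^{-1}.$$
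We do not optimize powers of $\Lambda$.

## 4 Syndicated Bandits with an arbitrary tuning set

We restate the algorithm of [10]. For $L=1$ it is their two-layer algorithm.

> **Algorithm 1 (Syndicated Bandits [10]).**
>
> **Input:** horizon $T$, warm-up length $T_1$, tuning sets $J_l$ of sizes $n_l$.
>
> 1. Set all weights $w^{(l)}_j$ to $1$, and set $\rho_l=\min\{1,\sqrt{n_l\log n_l/((e-1)T)}\}$.
> 2. In rounds $t\le T_1$, pull a random arm.
> 3. In each round $t>T_1$:
>    - Each layer $l$ independently draws an index $i_l$ from $p^{(l)}_j=\rho_l/n_l+(1-\rho_l)w^{(l)}_j/\sum_iw^{(l)}_i$.
>    - The base algorithm pulls $X_t$ using the drawn hyper-parameters and all past data, and observes $Y_t$.
>    - Each layer multiplies $w^{(l)}_{i_l}$ by $\exp\big(\rho_lY_t/(n_lp^{(l)}_{i_l})\big)$.

### 4.1 Regret analysis

We treat two regimes together: $\sqrt T\le T_1<T$, and the linear model with $T_1=0$. In the lemmas we assume
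$$T\ge n\Lambda^{30},\tag{2}$$
since otherwise $R(T)\le T\le\Lambda^{15}\sqrt{nT}$. All proofs are in the Appendix.

Let $\mathcal F_t$ be the history through round $t$, which does not include $\mathcal A_{t+1}$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Put $V_t=V_t(\underline\lambda)$, $\|x\|_t=\|x\|_{V_t^{-1}}$ and $\|x\|_{t,\lambda}=\|x\|_{V_t(\lambda)^{-1}}$. For $\|x\|\le1$,
$$\|x\|_{t,\lambda}\le\|x\|_t\le\Lambda\|x\|_{t,\lambda},\qquad\|x\|_t^2\le\Lambda.\tag{3}$$

**Accurate rounds.** Define the warm-up event
$$\mathcal W=\{\tfrac12T_1\Sigma_0\preceq G_{T_1+1}\preceq2T_1\Sigma_0\}.$$
On $\mathcal W$ we have $G_t\succeq gI$ for $t>T_1$, where $g=\sigma_0T_1/2$.

For $0\le z\le\Lambda^2$, let $\tau_z$ be the first $t\in(T_1,T]$ with $\|Z_t\|_t>\sigma z$, or $T+1$ if there is none. Outside $\mathcal W$ set $\tau_z=T_1+1$. Round $t$ is *$z$-accurate* if $T_1<t<\tau_z$. This event belongs to $\mathcal F_{t-1}$. By Lemma 7 in the Appendix, at such a round every choice of hyper-parameters satisfies
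$$\|\hat\theta_t-\theta^*\|_{V_t(\lambda)}\le\beta(z):=\frac{\sigma z+b}{\kappa},\qquad b=\frac{\bar\lambda S}{\sqrt{\bar\lambda+g}}+T^{-1/4}.\tag{4}$$

**Policies.** A policy $\pi$ maps each arm set to a distribution on it. We write $\mathbb E_\pi$ for expectation over a fresh arm set $\mathcal A$ and $x\sim\pi(\mathcal A)$, with the history held fixed. Define
$$\Delta(x)=\max_{y\in\mathcal A}(y-x)^\top\theta^*,\qquad r(\pi)=\mathbb E_\pi[\Delta(x)^2].$$
Let $\pi^*$ be the policy that pulls the optimal arm $x^*$.

Given $\mathcal F_{t-1}$, Algorithm 1 follows a policy $\pi_t$. Let $\tilde\pi_t$ be the policy obtained by forcing $\alpha=\bar\alpha$ while the other layers draw as usual. Let $q_t$ be the probability that the first layer draws $\bar\alpha$. Set
$$v_t=\mathbb E_{\pi_t}\|x\|_t^2,\qquad\tilde v_t=\mathbb E_{\tilde\pi_t}\|x\|_t^2 .$$
The layers draw independently, so $v_t\ge q_t\tilde v_t$.

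We say that *level $z$ has constant $A$*, for a deterministic $A\ge1$, if at every $z$-accurate round
$$r(\pi)\le A\big(\mathbb E_\pi\|x\|_t^2+\mathbb E_{\pi^*}\|x\|_t^2+1/T\big)\quad\text{for }\pi\in\{\pi_t,\tilde\pi_t\},\tag{P1}$$
$$\mathbb E_\pi\|x\|_t^2\le A\big(r(\pi)+\tilde v_t\big)\quad\text{for every policy }\pi.\tag{P2}$$
Inequality (P2) says that a nearly optimal policy cannot be much more uncertain than the policy of the largest candidate.

**Lemma 1.** *Let $0\le z\le\Lambda^2$.*

*(a) For UCB, if $\beta(z)\le\bar\alpha-\gamma$ with $\gamma>0$, then level $z$ has constant $\Lambda^C(1+\gamma^{-2})$.*

*(b) For TS, if $\bar\alpha\ge\sigma$, then level $z$ has constant $\Lambda^C\exp(\beta(z)^2/\bar\alpha^2)$.*

The explicit exploration in EXP3 only ensures that $q_t$ is of order $T^{-1/2}$. The next lemma shows that $q_t$ in fact stays of order $1/n$ for a long initial period, and that this period controls all later rounds.

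**Lemma 2.** *Suppose level $z$ has constant $A$. Put $s_0=\lceil T/(A^2\Lambda^{10})\rceil$ and $Q=nA^4\Lambda^{16}$. With probability at least $1-2T^{-2}$:*

*(i) $q_t\ge1/(en)$ at every $z$-accurate round $t\le T_1+s_0$;*

*(ii) $\mathbb E_\pi\|x\|_t^2\le Q\big(r(\pi)+\frac1{t-T_1}\big)$ for all policies $\pi$ and all $T_1<t\le\min\{\tau_z,T\}$;*

*(iii) $\sum_{T_1<t<\tau_z}r(\pi_t)\le Q$.*

It remains to bound the probability that accuracy fails. The usual self-normalized inequality gives roughly $T^{d/2}e^{-z^2/2}$. Parts (ii) and (iii) determine $V_t$ up to a factor polynomial in $Q$, which removes the power of $T$.

**Lemma 3.** *Suppose level $z$ has constant $A$. There is an event $\mathcal G_z\subseteq\mathcal W$ of probability at least $1-4T^{-2}$, on which (i)–(iii) hold, such that*
$$\mathbb P\big(\mathcal G_z\cap\{\tau_z\le T\}\big)\le(nA\Lambda)^{Cd}e^{-z^2/2}.$$

These lemmas give our main result.

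**Theorem 1.** *There are absolute constants $C$ and $C_0$ such that Algorithm 1 satisfies the following, for every $L$ and all tuning sets as in Section 3.*

*(1) For UCB with $\sqrt T\le T_1<T$,*
$$\mathbb E[R(T)]\le T_1+\Lambda^C\sqrt{nT}+\Lambda^C\frac T{\sqrt{T_1}}\min\big\{1,\,(n\Lambda)^{Cd}e^{-a^2/2}\big\}.$$

*(2) For LinUCB with $T_1=0$,*
$$\mathbb E[R(T)]\le\Lambda^C\sqrt{nT}+(n\Lambda)^{Cd}\,Te^{-a_0^2/2}.$$

*(3) For TS with $T_1=\lceil\sqrt T\rceil$ and $a^2\ge C_0d\log(en)$, we have $\mathbb E[R(T)]\le\Lambda^C\sqrt{nT}$. The same bound holds for LinTS with $T_1=0$ if $a_0^2\ge C_0d\log(en)$.*

*(4) Suppose that, almost surely, $\Delta(x)\ge c_{\mathcal A}\|x-x_t^*\|^2$ for all $x\in\mathcal A_t$, where $c_{\mathcal A}>0$. Then for UCB or TS with $T_1=\lceil\sqrt T\rceil$, we have $\mathbb E[R(T)]\le\Lambda^C(1+1/c_{\mathcal A})\sqrt T$.*

**Remark 1.** With $T_1=\lceil T^{2/3}\rceil$, part (1) recovers the general bound of [10] without the terms for $l\ge2$. With $T_1=\lceil\max\{\sqrt T,T^{2/3}e^{-a^2/3}\}\rceil$, it gives
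$$\mathbb E[R(T)]\le\Lambda^C\sqrt{nT}+(n\Lambda)^{Cd}\,T^{2/3}e^{-a^2/3}.\tag{5}$$
The factor $(n\Lambda)^{Cd}$ is polylogarithmic in $T$ only for fixed $d$ and $n$. It can be absorbed by a slightly larger candidate. If $a^2\ge\frac12\log T+Cd\log(n\Lambda)$, the regret is at most $\Lambda^C\sqrt{nT}$, which is polynomial in all parameters.

**Remark 2.** Rewards lie in $[0,1]$, so $\sigma=1/2$ is always admissible. For fixed $d$ and $n$, adding the single value $\sqrt{(\log T)/8}$ to a LinUCB tuning set and taking $T_1=\lceil\sqrt T\rceil$ therefore gives $\tilde O(\sqrt T)$ regret. This choice involves no unknown quantity. Part (3) proves the rate anticipated for TS in [10, Remark 1], with a condition on one candidate only.

**Remark 3.** The curvature hypothesis of [10, Theorem 1(3)] is used there in the following form. The set $\mathcal A_t$ is convex, and within some distance $h\le2$ of $x_t^*$ it lies in a tangent ball of radius $1/c$. In that neighborhood $\Delta(x)\ge\frac c2\|\theta^*\|\|x-x_t^*\|^2$. By convexity, the hypothesis of part (4) then holds with $c_{\mathcal A}=ch\|\theta^*\|/4$.

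## 5 A lower bound for all tuning methods

An *$(\bar\alpha,\bar\lambda)$-tuner* is any randomized rule that, after seeing the history and $\mathcal A_t$, does one of two things:

- it requests a uniformly random arm; or
- it selects $\alpha\in[0,\bar\alpha]$ and $\lambda\in(0,\bar\lambda]$, and pulls a maximizer of the LinUCB index computed from all past data.

The tuner may know $T$ and $\sigma$, and may break ties as it likes. The class contains Algorithm 1 with any warm-up length. It also allows continuous tuning sets and adaptively scheduled random exploration.

### 5.1 Regret analysis

Once the index of an arm falls below that of a well-estimated competitor for all $\alpha\le\bar\alpha$, only random pulls can revive it. These pulls are wasted if the arm is bad. With probability about $e^{-a^2/2}$, however, the same data arise when the arm is slightly better than its competitor. Balancing the two costs gives the following bound.

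**Theorem 2.** *Fix $\sigma\in(0,1/2]$ and $\bar\lambda>0$. There are $c,T_0>0$, depending only on $\sigma$ and $\bar\lambda$, with the following property. For every $T\ge T_0$, every $\bar\alpha\ge0$ and every $(\bar\alpha,\bar\lambda)$-tuner, there is a linear instance with $d=2$, three arms, $S=1$ and $\sigma_0=1/6$ on which*
$$\mathbb E[R(T)]\ge c\max\big\{\sqrt T,\ (1+a)^{-5}\,T^{2/3}e^{-a^2/3}\big\},\qquad a=\bar\alpha/\sigma .$$

The term $T^{2/3}e^{-a^2/3}$ exceeds $\sqrt T$ only if $a^2<\frac12\log T$. Theorem 2 therefore matches (5) up to logarithmic factors, including the constant $1/3$ in the exponential.

## 6 Conclusion

In fixed dimension, we determined the optimal regret for tuning LinUCB as a function of the tuning set, up to logarithmic factors, and showed that Syndicated Bandits attains it. The exponent depends only on the largest candidate. We also obtained $\sqrt T$ bounds for TS and for curved arm sets. The optimal dependence on $d$, and the exact rate for TS with small candidates, remain open.

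## A Appendix

### A.1 Useful lemmas

**Lemma 4** ([1, Theorem 1]). *For deterministic $H\succ0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t$,*
$$\|Z_t\|^2_{(G_t+H)^{-1}}\le\sigma^2\Big(2\log\frac1\delta+\log\frac{\det(G_t+H)}{\det H}\Big).$$

**Lemma 5** (from [22, Theorem 1.1]). *Let $M_i$ be independent $d\times d$ matrices with $0\preceq M_i\preceq RI$ and $\sum_i\mathbb EM_i=mI$. Then $\frac m2I\preceq\sum_iM_i\preceq2mI$ with probability at least $1-2de^{-m/(8R)}$.*

Apply Lemma 5 to the warm-up matrices $\Sigma_0^{-1/2}X_tX_t^\top\Sigma_0^{-1/2}$, with $R=1/\sigma_0$. By (2), $\mathbb P(\mathcal W^c)\le T^{-2}$ when $T_1\ge\sqrt T$. When $T_1=0$, the event $\mathcal W$ always holds.

Next apply Lemma 4 with $H=\underline\lambda I$ and $\delta=T^{-2}$. Since $4\log T+d\log(1+T/\underline\lambda)\le4\Lambda^2$, we get
$$\mathbb P(\mathcal E)\ge1-2T^{-2},\qquad\text{where }\mathcal E=\mathcal W\cap\{\tau_{2\Lambda}>T\}.\tag{6}$$

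We also record some elementary bounds. In both regimes $a,a_0\le\Lambda^2$, and $\beta(z)\le\Lambda^5$ for $z\le\Lambda^2$. When $T_1\ge\sqrt T$, assumption (2) gives $g\ge\Lambda^{13}$ and $b\le\Lambda^{-4}$.

**Lemma 6.** *Let $\xi_t\in[0,\Lambda]$ be $\mathcal F_t$-measurable. Each of the following holds with probability at least $1-\delta$, simultaneously for all partial sums starting at $T_1+1$:*
$$\sum\xi_t\le2\sum\mathbb E_t\xi_t+\Lambda\log\tfrac1\delta,\qquad\sum\mathbb E_t\xi_t\le2\sum\xi_t+2\Lambda\log\tfrac1\delta .$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp(\sum(\xi_t-2\mathbb E_t\xi_t)/\Lambda)$ and $\exp(\sum(\frac12\mathbb E_t\xi_t-\xi_t)/\Lambda)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma 7.** *Inequality (4) holds at every $z$-accurate round.*

*Proof.* Let $\theta^*+\psi$ be the exact solution of (1). Define
$$F(y)=\sum_{s<t}\big[\mu(X_s^\top(\theta^*+y))-\mu(X_s^\top\theta^*)\big]X_s+\lambda y.$$
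Then $F(\psi)=Z_t-\lambda\theta^*$. Since $\lambda/\sqrt{\lambda+g}$ increases in $\lambda$,
$$\|F(\psi)\|_{t,\lambda}\le\omega:=\sigma z+\bar\lambda S/\sqrt{\bar\lambda+g}.$$
In the linear model $F(\psi)=V_t(\lambda)\psi$, so $\|\psi\|_{V_t(\lambda)}\le\omega$.

Otherwise $T_1\ge\sqrt T$. Assume $\psi\ne0$ and put $h=\min\{1,1/\|\psi\|\}$. Monotonicity of $\mu$ and the lower bound on $\mu'$ give
$$\omega\|\psi\|_{V_t(\lambda)}\ge\psi^\top F(\psi)\ge\psi^\top F(h\psi)\ge\kappa h\|\psi\|_{V_t(\lambda)}^2 .$$
Thus $\|h\psi\|_{V_t(\lambda)}\le\omega/\kappa\le\Lambda^5<\sqrt g$. This forces $\|h\psi\|<1$, so $h=1$ and $\|\psi\|_{V_t(\lambda)}\le\omega/\kappa$.

In both cases, adding the solver error $T^{-1/4}$ proves (4). ∎

The last lemma constructs the deterministic comparison matrix. Let $B=\underline\lambda I+T_1\Sigma_0$.

**Lemma 8.** *For each $m\ge1$ there is a deterministic matrix $H_m\succeq B$ such that:*

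*(a) $\mathbb E_\pi\|x\|^2_{H_m^{-1}}\le d\,(r(\pi)+1/m)$ for every policy $\pi$;*

*(b) if $V\succeq B/2$ and $\mathbb E_\pi\|x\|^2_{V^{-1}}\le Q\,(r(\pi)+1/m)$ for every $\pi$, then $H_m\preceq(Q+2)V$.*

*Proof.* Let $\mathcal M$ be the closed convex hull of the matrices
$$\frac{\mathbb E_\pi[xx^\top]}{r(\pi)+1/m}$$
over all policies. It is a compact set of positive semidefinite matrices. Let $M^*$ maximize $\log\det(B+M)$ over $\mathcal M$, and put $H_m=B+M^*$.

First-order optimality gives $\operatorname{tr}(H_m^{-1}M)\le\operatorname{tr}(H_m^{-1}M^*)\le d$ for all $M\in\mathcal M$. This proves (a).

Under the hypothesis of (b), $\operatorname{tr}(V^{-1}M)\le Q$ holds for the generators of $\mathcal M$, and hence for $M^*$. Therefore $M^*\preceq QV$. Also $B\preceq2V$, which proves (b). ∎

### A.2 Proof of Lemma 1

Fix a $z$-accurate round, an arm set and a choice of hyper-parameters. Write $\beta=\beta(z)$.

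Under either rule, the pulled arm $X$ maximizes $x^\top\tilde\theta$ over the arm set, where $\tilde\theta=\hat\theta_t+\alpha V_t(\lambda)^{-1/2}\zeta$. For TS, $\zeta$ is standard Gaussian. For UCB, take $\zeta=V_t(\lambda)^{-1/2}X/\|X\|_{t,\lambda}$, or $\zeta=0$ if $X=0$. Then $\|\zeta\|\le1$, and $x^\top\tilde\theta$ is at most the index of $x$, with equality at $X$. In both cases
$$\Delta(X)\le(X-x^*)^\top(\tilde\theta-\theta^*),\qquad\|\tilde\theta-\theta^*\|_{V_t(\lambda)}\le\beta+\bar\alpha\|\zeta\|.\tag{7}$$

**(P1).** By (3) and (7),
$$\Delta(X)\le(\beta+\bar\alpha\|\zeta\|)(\|X\|_t+\|x^*\|_t).$$
We have $\|\zeta\|\le\sqrt d+\sqrt{2\log T}$ except with probability $1/T$, and $\Delta(X)\le2S$ always. Squaring and averaging gives (P1) with constant $\Lambda^C$.

**(P2) for UCB.** Let $\tilde X$ be the arm pulled with $\alpha=\bar\alpha$. For every available arm $x$, (4) gives
$$x^\top\theta^*+\gamma\|x\|_{t,\lambda}\le x^\top\hat\theta_t+\bar\alpha\|x\|_{t,\lambda}\le\tilde X^\top\hat\theta_t+\bar\alpha\|\tilde X\|_{t,\lambda}\le x^{*\top}\theta^*+2\bar\alpha\|\tilde X\|_t .$$
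By (3), $\|x\|_t\le(\Lambda/\gamma)(\Delta(x)+2\bar\alpha\|\tilde X\|_t)$. Square this and average over the arm set, over $x\sim\pi$, and over the other layers. This proves (a).

**(P2) for TS.** Fix an available arm $x\ne0$, and put $y=\beta/\bar\alpha\le\Lambda^6$. Let $\zeta_1$ be the component of $\zeta$ along $V_t(\lambda)^{-1/2}x$, and let $\zeta_\perp$ be the orthogonal part. Consider the event
$$y+1\le\zeta_1\le y+2,\qquad\|\zeta_\perp\|^2\le2d .$$
By independence and Markov's inequality, its probability is at least $\frac12(2\pi)^{-1/2}e^{-(y+2)^2/2}\ge e^{-y^2-6}$.

On this event, the arm $\tilde X$ pulled with $\alpha=\bar\alpha$ satisfies
$$x^\top\theta^*+\bar\alpha\|x\|_{t,\lambda}\le x^\top\tilde\theta\le\tilde X^\top\tilde\theta\le x^{*\top}\theta^*+\Lambda^C\|\tilde X\|_t .$$
Rearrange, square, and take the expectation over $\zeta$ conditional on the event. This gives
$$\bar\alpha^2\|x\|_{t,\lambda}^2\le2\Delta(x)^2+\Lambda^Ce^{y^2}\,\mathbb E_\zeta\|\tilde X\|_t^2 .$$
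The inequality is trivial for $x=0$. Use (3) and $1/\bar\alpha\le\Lambda$, and average as before. This proves (b). ∎

### A.3 Proof of Lemma 2

By (3) and the determinant identity for rank-one updates,
$$\sum_{t\le T}\|X_t\|_t^2\le(1+\Lambda)\sum_{t\le T}\log(1+\|X_t\|_t^2)\le(1+\Lambda)\,d\log(1+T/\underline\lambda)\le2\Lambda^3 .$$
By Lemma 6, with probability at least $1-T^{-2}$,
$$\sum_{T_1<t\le T}v_t\le\Lambda^4.\tag{8}$$
Apply (P2) to $\pi^*$ and substitute into (P1). At every $z$-accurate round this gives
$$r(\tilde\pi_t)\le2A^2(\tilde v_t+1/T).\tag{9}$$

**Proof of (i).** The claim is trivial for $n=1$, so let $n\ge2$. Write $\rho=\rho_1$ and $\eta=\rho/n$. Then $\eta^2n\le\Lambda/T$, and $\rho\le\Lambda^{-3}$ by (2).

Let $W_t$ be the total weight of the first layer before round $t$. Let $u_t$ be the fraction of that weight on $\bar\alpha$. We have $u_{T_1+1}=1/n$ and $q_t\ge\min\{u_t,1/n\}$. Put
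$$\xi_t=\log\frac{u_t}{u_{t+1}}=\log\frac{W_{t+1}}{W_t}-\frac{\eta Y_t}{q_t}\mathbf 1\{\bar\alpha\text{ is drawn}\}.$$

Let $p\ge\eta$ be the probability of the index actually drawn. Its normalized weight is at most $p/(1-\rho)$. Since $e^x-1\le x+x^2$ on $[0,1]$,
$$0\le\log\frac{W_{t+1}}{W_t}\le\frac p{1-\rho}\big(e^{\eta Y_t/p}-1\big)\le\frac{\eta Y_t+\eta^2/p}{1-\rho}\le4\eta.\tag{10}$$
We have $\mathbb E_t[1/p]=n$ and $\mathbb E_tY_t\le\mathbb E_{\pi^*}\mu(x^\top\theta^*)$. The subtracted term in $\xi_t$ has conditional mean $\eta\,\mathbb E_{\tilde\pi_t}\mu(x^\top\theta^*)$. Using $1/(1-\rho)\le1+2\rho\le2$, we obtain
$$\mathbb E_t\xi_t\le\eta k_\mu\sqrt{r(\tilde\pi_t)}+4\eta^2n.\tag{11}$$

Call round $t$ *live* if it is $z$-accurate and $u_j\ge1/(en)$ for all $T_1<j\le t$. This event belongs to $\mathcal F_{t-1}$, and the live rounds form an initial segment. At a live round $q_t\ge1/(en)$, so (10) gives
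$$|\xi_t|\le4\rho,\qquad\mathbb E_t\xi_t^2\le16\eta^2+en\eta^2\le11\Lambda/T .$$

Take $\nu=4\log T$. At live rounds $|\nu\xi_t|\le1$, and therefore
$$\mathbb E_te^{\nu\xi_t}\le\exp\big(\nu\,\mathbb E_t\xi_t+\nu^2\,\mathbb E_t\xi_t^2\big).$$
By Ville's inequality, with probability at least $1-T^{-2}$, every live round $t=T_1+s$ satisfies
$$\log\frac1{nu_{t+1}}=\sum_{j=T_1+1}^t\xi_j\le\sum_{j=T_1+1}^t\mathbb E_j\xi_j+\frac{44\Lambda^2s}T+\frac12 .$$
From now on we work on this event and on (8).

Since $v_j\ge q_j\tilde v_j$, the sum of $\tilde v_j$ over live rounds is at most $en\Lambda^4$. By (9), (11) and the Cauchy–Schwarz inequality,
$$\log\frac1{nu_{t+1}}\le\eta k_\mu\sqrt{2A^2s\,(en\Lambda^4+1)}+\frac{(4\Lambda+44\Lambda^2)s}T+\frac12\le2A\Lambda^4\sqrt{\frac sT}+\frac12 .$$
For $s<s_0$ the right side is at most $1$. So $u_{t+1}\ge1/(en)$, and round $t+1$ is live if it is $z$-accurate. Round $T_1+1$ is live if it is $z$-accurate, so (i) follows by induction.

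**Proof of (ii).** Put $k=t-T_1$. We show that for every policy $\pi$,
$$\mathbb E_\pi\|x\|_t^2\le A\,r(\pi)+enA^3\Lambda^{14}/k.\tag{12}$$
For $k=1$ this follows from (3).

For $k\ge2$, let $m=\min\{k-1,s_0\}\ge k/(A^2\Lambda^{10})$. The first $m$ rounds after the warm-up precede $t\le\tau_z$, so they are $z$-accurate. By (i) and (8), one of them, say $j$, has $\tilde v_j\le en\Lambda^4/m$. The law of the arm sets does not change with time, and $V_t\succeq V_j$. Hence (P2) at round $j$ gives
$$\mathbb E_\pi\|x\|_t^2\le\mathbb E_\pi\|x\|_j^2\le A\big(r(\pi)+\tilde v_j\big).$$
This proves (12), which implies (ii).

**Proof of (iii).** Sum (P1), using (8) and using (12) with $\pi=\pi^*$:
$$\sum_{T_1<t<\tau_z}r(\pi_t)\le A\big(\Lambda^4+enA^3\Lambda^{14}(1+\log T)+1\big)\le Q.\qquad∎$$

### A.4 Proof of Lemma 3

For each power of two $m\le T$, apply the first inequality of Lemma 6 to $\xi_t=\|X_t\|^2_{H_m^{-1}}\in[0,\Lambda]$, with $\delta=T^{-3}$. Let $\mathcal G_z$ be the intersection of these events, the event $\mathcal W$, and the event of Lemma 2. Then $\mathbb P(\mathcal G_z)\ge1-4T^{-2}$.

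Suppose $\mathcal G_z$ holds and $t:=\tau_z\le T$. Choose the power of two $m$ with $m\le t-T_1<2m$. We compare $V_t$ with $H_m$ in both directions.

On $\mathcal W$ we have $V_t\succeq B/2$. So Lemma 2(ii) and Lemma 8(b) give
$$H_m\preceq(Q+2)V_t.\tag{13}$$
Also $V_{T_1+1}\preceq2B\preceq2H_m$. By Lemma 6, Lemma 8(a) and Lemma 2(iii),
$$\operatorname{tr}(H_m^{-1}V_t)\le2d+2d\sum_{T_1<s<t}\Big(r(\pi_s)+\frac1m\Big)+3\Lambda\log T\le Q\Lambda^2.\tag{14}$$

Define the deterministic numbers
$$\varepsilon=\frac1{(Q+2)(1+z^2)},\qquad D=d\log\big(1+Q\Lambda^2/\varepsilon\big).$$
By (13), $G_t+\varepsilon H_m\preceq\frac{2+z^2}{1+z^2}V_t$. Since $\|Z_t\|_t>\sigma z$, it follows that
$$\|Z_t\|^2_{(G_t+\varepsilon H_m)^{-1}}>\sigma^2z^2\,\frac{1+z^2}{2+z^2}\ge\sigma^2(z^2-1).$$
By (14),
$$\log\frac{\det(G_t+\varepsilon H_m)}{\det(\varepsilon H_m)}\le D .$$

Put $\delta=e^{(1+D-z^2)/2}$. If $\delta<1$, the last two displays show that the conclusion of Lemma 4 fails for the deterministic matrix $H=\varepsilon H_m$. A union bound over $m$ gives
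$$\mathbb P\big(\mathcal G_z\cap\{\tau_z\le T\}\big)\le(1+\log_2T)\,e^{(1+D)/2}e^{-z^2/2}.$$
If $\delta\ge1$, this bound is trivial. Finally, $z\le\Lambda^2$ and the definition of $Q$ show that the prefactor is at most $(nA\Lambda)^{Cd}$. ∎

### A.5 Proof of Theorem 1

Let
$$\bar R=\sum_{T_1<t\le T}\mathbb E_t\big[\mu(x_t^{*\top}\theta^*)-\mu(X_t^\top\theta^*)\big].$$
Then $0\le\bar R\le T$ and $\mathbb E[R(T)]\le T_1+\mathbb E\bar R$. If level $z$ has constant $A$, then Lemma 2(iii) and the Cauchy–Schwarz inequality give
$$\bar R\le k_\mu\sqrt{TQ}\le A^2\Lambda^9\sqrt{nT}\qquad\text{on }\mathcal G_z\cap\{\tau_z>T\}.\tag{15}$$

**(1).** On the event $\mathcal E$ of (6), all rounds after the warm-up are $2\Lambda$-accurate and $V_t(\lambda)\succeq gI$. So (7) gives
$$\|\tilde\theta-\theta^*\|\le(\Lambda^5+\bar\alpha\|\zeta\|)/\sqrt g.\tag{16}$$
Since $\Delta(X)\le2\|\tilde\theta-\theta^*\|$, we get $\bar R\le\Lambda^CT/\sqrt{T_1}$ on $\mathcal E$. This proves the claim when the minimum equals $1$, and in particular when $a<2$.

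Now let $a\ge2$ and take $z=a-2/a$. Since $b\le\Lambda^{-4}\le\sigma/a$,
$$\beta(z)\le\frac{\sigma(a-1/a)}\kappa=\bar\alpha-\gamma,\qquad\gamma=\frac\sigma{\kappa a}\ge\Lambda^{-3}.$$
By Lemma 1(a), level $z$ has constant $\Lambda^C$.

On $\mathcal G_z\cap\{\tau_z>T\}$ use (15). On $\mathcal E\cap\mathcal G_z\cap\{\tau_z\le T\}$ use $\bar R\le\Lambda^CT/\sqrt{T_1}$. The remaining event has probability at most $6T^{-2}$. Hence
$$\mathbb E\bar R\le\Lambda^C\sqrt{nT}+\Lambda^C\frac T{\sqrt{T_1}}\,\mathbb P\big(\mathcal G_z\cap\{\tau_z\le T\}\big)+\frac6T .$$
Lemma 3 and $z^2\ge a^2-4$ finish the proof.

**(2).** If $a_0<2$, the claimed bound exceeds $T$. Otherwise take $z=a_0-2/a_0$. Here
$$b=S\sqrt{\bar\lambda}+T^{-1/4}\le S\sqrt{\bar\lambda}+\sigma/a_0,$$
so $\beta(z)\le\bar\alpha-\sigma/a_0$. Argue as in (1), using $\bar R\le T$ when $\tau_z\le T$.

**(3).** Take $C_0\ge64$. In both cases $a^2\ge C_0d\log(en)$, $\bar\alpha\ge\sigma$ and $b\le\kappa\bar\alpha$. Therefore $\beta(z)/\bar\alpha\le z/a+1$. By Lemma 1(b), level $z$ has constant $A_z=\Lambda^Ce^{2z^2/a^2}$.

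Let $\mathcal G$ be the intersection of $\mathcal E$ with the events $\mathcal G_z$ for all integers $1\le z\le\Lambda^2$. Then $\mathbb P(\mathcal G^c)\le6\Lambda^2T^{-2}$. On $\mathcal G$, let $z^*$ be the least positive integer with $\tau_{z^*}>T$. By the definition of $\mathcal E$, $z^*\le\lceil2\Lambda\rceil\le\Lambda^2$. So (15) gives
$$\bar R\le\Lambda^C\sqrt{nT}\,e^{4(z^*)^2/a^2}\qquad\text{on }\mathcal G.\tag{17}$$

By Lemma 3, there is an absolute constant $C_1\ge1$, not depending on $C_0$, such that for all integers $z\ge0$,
$$\mathbb P(\mathcal G\cap\{z^*>z\})\le(n\Lambda)^{C_1d}\exp\Big(\frac{C_1dz^2}{a^2}-\frac{z^2}2\Big).$$
Choose $C_0=64C_1$. The right side is then at most $(n\Lambda)^{C_1d}e^{-z^2/4}$, and so
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{(z^*)^2/16}\big]\le(n\Lambda)^{C_1d}\sum_{z\ge0}e^{(z+1)^2/16-z^2/4}\le C(n\Lambda)^{C_1d}.$$
Jensen's inequality with exponent $64/a^2\le1$ yields
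$$\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{4(z^*)^2/a^2}\big]\le C(n\Lambda)^{64C_1d/a^2}\le C(n\Lambda)^{1/\log(en)}\le Ce\Lambda .$$
Combine this with (17), and use $\bar R\le T$ outside $\mathcal G$.

**(4).** This part does not use Lemma 2, which is the only place where the factor $n$ in (2) is needed. So it suffices to treat $T\ge\Lambda^{30}$, since otherwise $R(T)\le\Lambda^{15}\sqrt T$.

By (7) and the growth condition,
$$\Delta(X)\le\|X-x^*\|\,\|\tilde\theta-\theta^*\|\le\sqrt{\Delta(X)/c_{\mathcal A}}\;\|\tilde\theta-\theta^*\|.$$
Hence $\Delta(X)\le\|\tilde\theta-\theta^*\|^2/c_{\mathcal A}$. Inequality (16) holds for both rules, and $\mathbb E\|\zeta\|^2\le d$. So $\bar R\le\Lambda^CT/(c_{\mathcal A}T_1)$ on $\mathcal E$. Now use (6) and $T_1=\lceil\sqrt T\rceil$. ∎

### A.6 Proof of Theorem 2

In this proof $c>0$ depends only on $\sigma$ and $\bar\lambda$, and $T$ is large in terms of them.

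**The instances.** In each round, independently and with probability $1/2$ each, the three arms are $(e_1,e_2,0)$ or $(e_2,e_2,e_2)$. Call these rounds *free* and *forced*, respectively. Then $\Sigma_0=\operatorname{diag}(1/6,2/3)$.

The zero arm pays $0$, and $e_2$ pays exactly $1/2$. The $i$-th pull of $e_1$ pays $1/2+\sigma\chi_i$, where the $\chi_i\in\{-1,1\}$ are IID with mean $\delta\in[-1/2,1/2]$. Thus $\theta^*=(1/2+\sigma\delta,1/2)$ has norm at most $1$, and rewards lie in $[0,1]$. The noise is $\sigma$-sub-Gaussian by Hoeffding's lemma. Only the law of $(\chi_i)$ depends on $\delta$.

**The term $\sqrt T$.** Take $\delta=\pm1/(4\sqrt T)$. The two laws of $(\chi_i)_{i\le T}$ have KL divergence at most $4T\delta^2=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. In a free round, the tuner loses at least $\sigma|\delta|$ if it avoids $e_1$ when $\delta>0$, or pulls $e_1$ when $\delta<0$. The two expected regrets therefore sum to at least $\sigma|\delta|T/4=\sigma\sqrt T/16$.

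**Parameters for the second term.** We may assume $a^2\le\frac12\log T$, since otherwise the first term dominates. We may also assume $a\ge1$, since enlarging $\bar\alpha$ enlarges the class of tuners. Put
$$m=\big\lceil T^{2/3}e^{-a^2/3}\big\rceil\ge\sqrt T,\qquad u=\Big\lfloor\frac m{100a^4}\Big\rfloor,\qquad M=m+u,$$
$$\delta_0=-\frac a{\sqrt m},\qquad\delta_1=\frac1{a\sqrt m}.$$
Let $\mathbb P_i$ and $R_i$ be the law and the expected regret under $\delta_i$. Write $\Xi_k=\sum_{i\le k}\chi_i$.

**An event on which LinUCB abandons $e_1$.** Let $F$ be the event that
$$-\Big(a+\frac3a\Big)\sqrt m\le\Xi_m\le-\Big(a+\frac2a\Big)\sqrt m\qquad\text{and}\qquad\max_{m\le k\le M}|\Xi_k-\Xi_m|\le\frac{\sqrt m}a .$$
Under $\mathbb P_0$, $\Xi_m$ has mean $-a\sqrt m$ and variance in $[3m/4,m]$. After standardization, the first condition describes an interval of length at least $1/a$ inside $[-4,0]$. By the Berry–Esseen theorem, its probability is at least $c/a-C/\sqrt m\ge c/(2a)$.

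The second condition is independent of the first. The drift over $u$ steps is at most $ua/\sqrt m\le\sqrt m/(2a)$. By Kolmogorov's maximal inequality, the condition fails with probability at most $4a^2u/m\le1/25$.

Let $F'$ be the event that at least $m/4$ of the first $m$ rounds are forced and at least $T/4$ of all rounds are free. It is independent of $F$ and has probability at least $1/2$. Hence
$$\mathbb P_0(F\cap F')\ge c/a.\tag{18}$$

For $m\le k\le M$ we have $a\sqrt k\le a\sqrt m+au/(2\sqrt m)\le a\sqrt m+\sqrt m/(2a)$. So on $F$, $\Xi_k+a\sqrt k\le-\sqrt m/(2a)$. The design matrix is diagonal and rewards are nonnegative. After $k$ pulls of $e_1$, its index under any admissible $(\alpha,\lambda)$ is therefore
$$\frac{k/2+\sigma\Xi_k}{k+\lambda}+\frac\alpha{\sqrt{k+\lambda}}\le\frac12+\sigma\,\frac{\Xi_k+a\sqrt k}k\le\frac12-\frac\sigma{4a\sqrt m}.$$
By that time at least $m$ rounds have passed. On $F'$, the arm $e_2$ has then been pulled at least $m/4$ times, so its index is at least $\frac12-2\bar\lambda/m$. For large $T$ this is strictly larger than the index of $e_1$.

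Thus on $F\cap F'$, while the number of pulls of $e_1$ lies in $[m,M]$, only random pulls can increase it.

Let $U$ be the number of free rounds in which the tuner requests a random arm. Let $E=F\cap F'\cap\{U\le u\}$. On $E$, the arm $e_1$ is pulled at most $M$ times, so the run never reads $\chi_i$ for $i>M$. Hence $E$ is determined by $\chi_1,\dots,\chi_M$ and by randomness whose law does not depend on $\delta$.

**Regret under $\mathbb P_0$.** A random pull in a free round selects the zero arm with probability $1/3$, so it costs at least $1/6$ in expectation. Therefore
$$R_0\ge\frac u6\,\mathbb P_0(U>u)\ge\frac u6\big(\mathbb P_0(F\cap F')-\mathbb P_0(E)\big).\tag{19}$$

**Regret under $\mathbb P_1$.** For $|x|\le1/2$ we have $|\log(1+x)-x+x^2/2|\le|x|^3$. On $F$ we have $\Xi_M\ge-(a+4/a)\sqrt m$. So on $F$ the log-likelihood ratio satisfies
$$\begin{aligned}\sum_{i\le M}\log\frac{1+\delta_1\chi_i}{1+\delta_0\chi_i}&\ge(\delta_1-\delta_0)\,\Xi_M+\frac M2(\delta_0^2-\delta_1^2)-2M|\delta_0|^3\\&\ge-\Big(a+\frac1a\Big)\Big(a+\frac4a\Big)+\frac{a^2-1}2-\frac12\\&\ge-\frac{a^2}2-10 .\end{aligned}$$
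Hence $\mathbb P_1(E)\ge e^{-a^2/2-10}\,\mathbb P_0(E)$.

On $E$, the tuner avoids $e_1$ in at least $T/4-M\ge T/8$ free rounds. Each such round costs at least $\sigma\delta_1$ under $\mathbb P_1$. Since $Te^{-a^2/2}\ge(m/2)^{3/2}$,
$$R_1\ge\frac{\sigma T}{8a\sqrt m}\,e^{-a^2/2-10}\,\mathbb P_0(E)\ge\frac{cm}a\,\mathbb P_0(E)\ge cu\,\mathbb P_0(E).\tag{20}$$

Adding (19) and (20) and using (18), we obtain
$$R_0+R_1\ge cu/a\ge cm/a^5 .$$
One of the two instances therefore has the claimed regret. ∎
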